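# Screening Training Data by the Value Function Can Destabilize Gaussian Process Model Predictive Control Almost Surely

Claude

*Autonomous unpublished manuscript*

## Summary

Online learning in model predictive control can be guarded by a gate that admits a training point only if it does not raise the optimal cost. Maiworm, Limon and Findeisen introduced this gate for Gaussian process models to obtain input-to-state stability with respect to the prediction error. We ask what the Gaussian process learns behind it, assuming unlimited memory and bounded, symmetric, independent noise that can trigger the data selection.

For an unstable first-order linear plant with known input gain and a linear kernel, we prove that the output diverges exponentially with probability one. This holds for every horizon and noise level, even if the initial model is exact. If the initial variance of the pole is $1/n$, stability is lost after asymptotically $\tau n$ steps, with $\tau$ explicit. The failure persists with high probability for constrained nonlinear plants and squared exponential kernels that are locally close to this case.

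For horizon one, with every point submitted to the gate, we also treat an unknown input gain. In the same setting, for plants of any order, the predictions of a smooth universal kernel can settle on a bounded, nondegenerate run only if they are at least as optimistic as the best case the noise allows.

## 1 Introduction

Model predictive control (MPC) depends on the quality of its prediction model. Gaussian processes (GPs) [1] are a popular way to refine that model during operation. Each refinement also changes the value function, on which the stability proof rests.

Maiworm, Limon and Findeisen [2] address this with a simple test. They recompute the optimal cost with the updated GP and keep the new point only if the cost has not increased. We call this test the *gate*. Their stability result is input-to-state stability (ISS) with respect to the prediction error. They observe that the gate discards some informative points, and regard this as the price of safety. A 2025 survey [3] lists their scheme as the only MPC approach among those reviewed that combines online GP regression with theoretical guarantees.

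Other ways of changing the model online have appeared since. Gros and Zanon [4] impose safety and stability conditions on parameter updates. Dubied et al. [5] use a collection of GP models in a robust MPC scheme. Köhler [6] bounds the tracking error of a least-mean-square scheme by the energy of the noise. Ma and Wu [7] show that statistical admission tests can halt useful learning. We know of no analysis of the data that pass the gate of [2].

The gate decides after it has seen the measurement, so it selects on the noise. For independent scalar samples, selection of this kind is known as the better-than-average rule, or hiring above the mean [8, 9, 10]. The retained mean then moves toward the edge of the distribution. Here the estimate also sets the feedback gain, and with it the law of all later samples.

In adaptive control, specially constructed bounded disturbances are known to destabilize least-squares regulators [11, 12]. Our noise is ordinary independent noise, under which least squares behaves well [13]. Optimism is also used deliberately [14], but there it is weighed against the likelihood of all the data.

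We ask what the GP learns behind the gate, and what this does to the plant. The main contributions are:

- **Almost sure instability.** For unstable first-order linear plants with known input gain and a linear kernel, the gate drives the model to a destabilizing one and then rejects all further data (Theorem 1).
- **The time to instability.** In that setting we determine its leading asymptotics as the initial variance tends to zero (Theorem 2).
- **Persistence.** For locally nearby nonlinear plants and kernels, the output reaches, with high probability, a distance from the set-point that does not shrink with the noise (Theorem 3).
- **Horizon one.** With every point submitted to the gate, we restrict the possible limits of the GP on regular runs for plants of any order (Theorem 4). We also prove almost sure unboundedness when both coefficients of an unstable first-order linear plant are learned (Theorem 5).

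Section 2 states the problem and Section 3 the learning scheme. Section 4 contains the results, Section 5 an example, and Section 6 the conclusion.

*Notation.* We write $|\cdot|$ for the Euclidean norm and $z_\pm=\max(\pm z,0)$, and set $\operatorname{sgn}0=1$. The letters $c$ and $C$ denote positive constants that may change from line to line. Conditional probabilities at time $k$ are taken given $\epsilon_0,\dots,\epsilon_{k-1}$.

## 2 Problem Formulation

As in [2], the plant is a nonlinear autoregressive model with exogenous input (NARX),

$$y_{k+1}=f(w_k)+\sigma\epsilon_k,\qquad w_k=(x_k,u_k),\qquad x_k=(y_k,\dots,y_{k-d_y},u_{k-1},\dots,u_{k-d_u}).\tag{1}$$

The function $f$ is continuous, the set-point is the origin, and $\sigma>0$. The $\epsilon_k$ are independent and identically distributed (i.i.d.). Their density is symmetric, positive on $(-\bar\epsilon,\bar\epsilon)$, and zero elsewhere. This includes the truncated Gaussian noise of [2]. The first and last entries of a regressor $w$ are denoted by $y$ and $u$.

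For a prediction model $m$, a horizon $N\ge1$ and weights $q,r,p>0$, the value function is

$$V(x\mid m)=\min_{\hat u_0,\dots,\hat u_{N-1}}\ \sum_{i=0}^{N-1}\big(q\hat y_i^2+r\hat u_i^2\big)+p\hat y_N^2 .\tag{2}$$

Here $\hat x_0=x$ and $\hat y_{i+1}=m(\hat x_i,\hat u_i)$. For $i<N$ we require $\hat u_i\in\mathcal U$ and $\hat y_i\in\mathcal Y$, where $\mathcal U$ and $\mathcal Y$ are closed intervals with $0$ in their interior. The controller applies the first entry of a measurably chosen minimizer.

## 3 Gaussian Processes with Gated Training Data

### 3.1 Basics

Let $m_k$ and $\Gamma_k$ be the posterior mean and the posterior covariance of the latent function at time $k$. The continuous functions $m_0,\Gamma_0$ include any offline training. The GP uses the noise variance $\sigma^2$.

Put $e_k=y_{k+1}-m_k(w_k)$ and $v_k=\Gamma_k(w_k,w_k)$. Adding the point $(w_k,y_{k+1})$ gives [1]

$$m_k'=m_k+\frac{\Gamma_k(\cdot,w_k)}{\sigma^2+v_k}\,e_k,\qquad \Gamma_k'=\Gamma_k-\frac{\Gamma_k(\cdot,w_k)\,\Gamma_k(w_k,\cdot)}{\sigma^2+v_k}.\tag{3}$$

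### 3.2 Update Rules

The two rules of [2] are as follows, with thresholds measured in units of the noise.

**Rule 1 (Candidates).** A point is a candidate if $|e_k|>\sigma\bar e$ or $v_k>\sigma^2\bar v$.

**Rule 2 (Gate).** A candidate is accepted if $V(x_k\mid m_k')\le V(x_k\mid m_k)$.

If the point is accepted, then $(m_{k+1},\Gamma_{k+1})=(m_k',\Gamma_k')$. Otherwise the GP is unchanged. We write $\mathcal A$ for the set of accepted times and $\mathcal A_t=\mathcal A\cap[0,t)$.

Throughout, $0\le\bar e<\bar\epsilon$ and $0<\bar v\le\infty$, and no points are deleted. For $\bar e=0$, every point is almost surely a candidate.

**Remark 1.** Some condition on the thresholds is needed. If $\bar e\ge\bar\epsilon$ and $\bar v=\infty$, an exact model is never updated. The error thresholds $0$ and $0.01$ used in [2], against a noise bound of $0.012$, satisfy our condition.

### 3.3 The First-Order Linear Case

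For the unconstrained model $\alpha y+bu$ with $b\ne0$, dynamic programming gives $V=P_N(\alpha)y^2$ and $bu=-K(\alpha)y$, where

$$P_0=p,\qquad P_{j+1}=q+\frac{\alpha^2rP_j}{r+b^2P_j},\qquad K(\alpha)=\frac{\alpha b^2P_{N-1}}{r+b^2P_{N-1}}.$$

By induction, $P_N$ is even and strictly increasing in $|\alpha|$. The function $K$ is odd and smooth with $K'>0$. On the plant $ay+bu$, the closed-loop pole is $\rho(\alpha)=a-K(\alpha)$.

**Assumption 1.** The state is $x=y$, there are no constraints, and $f(w)=ay+bu$ with $|a|>1$ and $b\neq0$. The initial GP is

$$m_0(w)=\alpha_0y+bu,\qquad \Gamma_0(w,\tilde w)=y\tilde y/n,\qquad n>0.$$

Both the exact and the initial model stabilize the plant: $|\rho(a)|<1$ and $|\rho(\alpha_0)|<1$.

The exact initial model $\alpha_0=a$ is allowed. One can read $n$ as an equivalent number of training points with $|y|=\sigma$.

Dividing $y$ and $u$ by $\sigma$, we may take $\sigma=1$. Replacing $y_k$ by $(-1)^ky_k$ if necessary, we may take $a>1$. We use this normalization in Sections 4.1 and 4.2.

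By (3), $m_k=\alpha_ky+bu$ and $\Gamma_k=y\tilde y/S_k$, with $S_0=n$. Writing $\rho_k=\rho(\alpha_k)$, we obtain

$$y_{k+1}=\rho_ky_k+\epsilon_k,\qquad e_k=(a-\alpha_k)y_k+\epsilon_k,\tag{4}$$

$$S_k'=S_k+y_k^2,\qquad \alpha_k'=\alpha_k+\frac{y_ke_k}{S_k'}=\frac{S_k\alpha_k+ay_k^2+y_k\epsilon_k}{S_k'}.\tag{5}$$

The gate reduces to $|\alpha_k'|\le|\alpha_k|$.

Let $\alpha_c$ be the unique solution of $\rho(\alpha_c)=1$. Then $0<\alpha_c<\min(a,\alpha_0)$. Whenever $\alpha_k\ge\alpha_c$, we have $-1<\rho(\alpha_0)\le\rho_k\le1$.

## 4 Closed-Loop Behavior under the Gate

### 4.1 Almost Sure Instability

Monotonicity of $|\alpha_k|$ does not by itself imply instability. The steps shrink, and acceptances become rare as the pole approaches one. We show that the model nevertheless crosses $\alpha_c$.

**Lemma 1.** Let $y_{k+1}=\rho_ky_k+\epsilon_k$, where $\rho_k$ is known at time $k$. Put $\xi_k=\operatorname{sgn}(\rho_ky_k)\epsilon_k$.

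(a) As long as $|\rho_k|\le1$, we have $|y_k|\le\bar\epsilon+W_k$, where $W_{k+1}=(W_k+\xi_k)_+$ is started at the initial value of $|y|$. Almost surely, $W_k=0$ infinitely often.

(b) Almost surely, if $\liminf|\rho_k|>1$, there is $\lambda>1$ with $|y_{k+1}|\ge\lambda|y_k|>0$ for all large $k$.

(c) Let $L>0$ and $0<\gamma\le\bar\epsilon/8$, and suppose $|y_k|\le L$. Within a bounded number of steps, and with conditional probability bounded below, either $|y_j|\in[\gamma,2\gamma]$ or $|\rho_j|>1+\bar\epsilon/(8L)$. The bounds depend only on $L$, $\gamma$ and the noise law.

*Proof.* By symmetry, the $\xi_k$ are i.i.d. with the law of $\epsilon_0$. Moreover, $|y_{k+1}|=\big||\rho_ky_k|+\xi_k\big|$.

(a) If $|\rho_k|\le1$, then $|y_{k+1}|\le\max(|y_k|+\xi_k,\bar\epsilon)$. The bound follows by induction. The walk $W$ keeps returning to zero because the partial sums of the $\xi_k$ have lower limit $-\infty$.

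(b) Suppose $|\rho_k|\ge1+\gamma$ eventually. Arbitrarily long runs with $\xi_k>\bar\epsilon/2$ occur infinitely often, so at some late time $|y_k|>2\bar\epsilon/\gamma$. From then on, $|y_{k+1}|\ge(1+\gamma/2)|y_k|$.

(c) Suppose the pole stays within the stated bound. While $|\rho_jy_j|>\bar\epsilon/2$, the event $\xi_j\in(-\bar\epsilon/2,-\bar\epsilon/4)$ lowers $|y_j|$ by at least $\bar\epsilon/8$. Once $|\rho_jy_j|\le\bar\epsilon/2$, it suffices that $\xi_j$ fall in a certain subinterval of $[-\bar\epsilon/2,\bar\epsilon/2]$ of length $\gamma$. All these events have probability bounded below. ∎

**Lemma 2.** Let Assumption 1 hold and let $L>0$. There are $J\in\mathbb N$ and $c,p_0>0$ with the following property. If $|y_k|\le L$, then with conditional probability at least $p_0$ some $j\in[k,k+J)$ satisfies

$$\alpha_j<\alpha_c\qquad\text{or}\qquad\alpha_{j+1}\le\alpha_j-c/S_{j+1}.\tag{6}$$

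The same constants work for all larger $n$.

*Proof.* Put $d=(\bar\epsilon-\bar e)/3$. Choose $0<\gamma\le\bar\epsilon/8$ with $2\gamma a<d$ and $2\gamma\bar\epsilon<n\alpha_c$. By Lemma 1(c), it suffices to consider a time with $\alpha_j\ge\alpha_c$ and $|y_j|\in[\gamma,2\gamma]$.

With fixed positive probability, $\operatorname{sgn}(y_j)\epsilon_j<-\bar\epsilon+d$. Then $\operatorname{sgn}(y_j)e_j<-\bar e-d$, so the point is a candidate. By (5), $0<\alpha_j'\le\alpha_j-\gamma d/S_j'$. Hence it is accepted. ∎

Starting from a given stopping time, let $t_1$ be the first time with $|y_k|\le L$. Let $t_{i+1}$ be the first such time at or after $t_i+J$. We call $[t_i,t_i+J)$ the $i$-th *window*. The windows contain all visits to $[-L,L]$.

Let $D_i$ be the indicator that (6) occurs in window $i$, with $D_i=1$ if $t_i=\infty$. Its conditional mean at time $t_i$ is at least $p_0$.

**Theorem 1 (Almost sure instability).** Under Assumption 1, almost surely only finitely many points are accepted. The final coefficient $\alpha_\infty$ satisfies $|\alpha_\infty|<|a|$ and $|\rho(\alpha_\infty)|>1$, and

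$$|y_k|\to\infty,\qquad y_{k+1}/y_k\to\rho(\alpha_\infty).$$

*Proof.* We first show that $\liminf\rho_k>1$. Let $A=\lim|\alpha_k|$. If $A<\alpha_c$, there is nothing to prove, so suppose $A\ge\alpha_c$.

By (5), a step from positive to negative $\alpha$ requires $S_k\alpha_c+ay_k^2<|y_k|\bar\epsilon$. This forces $S_k<\bar\epsilon^2/(a\alpha_c)$, and it increases $S_k$ by more than $(n\alpha_c/\bar\epsilon)^2$. Hence there are finitely many such steps, and $\alpha_k$ eventually has constant sign. If that sign is negative, then eventually $\rho_k>a>1$.

It remains to exclude that $\alpha_k\ge\alpha_c$ for all large $k$. In that case the outputs at accepted times are bounded. If $A>\alpha_c$, this holds because the poles eventually lie in a compact subset of $(-1,1)$. If $A=\alpha_c$, a late acceptance requires $y_ke_k\le0$, and so

$$|y_k|\le\bar\epsilon/(a-\alpha_k).\tag{7}$$

It therefore suffices to fix integers $k_0,L$ and exclude the event that $\alpha_k\ge\alpha_c$ for all $k\ge k_0$ and $|y_k|\le L$ for all $k\in\mathcal A$. We may take $L\ge\bar\epsilon$.

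Form windows from time $k_0$. On this event all $t_i$ are finite by Lemma 1(a), and $S_{t_i+J}\le n+L^2(k_0+Ji)$. Since $\alpha_k$ is nonincreasing after $k_0$,

$$\alpha_0\ge c\sum_{i\ge1}\frac{D_i}{n+L^2(k_0+Ji)}.$$

The conditional means of the summands have infinite sum. The centered series is an $L^2$-bounded martingale and converges. Thus the right side is almost surely infinite, and the event has probability zero.

Now Lemma 1(b) gives geometric growth. It follows that $S_k=O(y_k^2)$. Since eventually $\alpha_k<\alpha_c<a$, the proposed increment

$$\alpha_k'-\alpha_k=\Big(a-\alpha_k+\frac{\epsilon_k}{y_k}\Big)\frac{y_k^2}{S_k'}$$

is eventually bounded below by a positive constant. As $\alpha_k$ is bounded, only finitely many points are accepted. The limit of $y_{k+1}/y_k$ follows from (4).

Finally, $|e_k|\to\infty$ and $\alpha_k'\to a$. All late points are rejected candidates, so $|\alpha_\infty|\le a$. We already know that $\alpha_\infty<a$. The value $-a$ has probability zero, because $\alpha_k'$ has a conditional density whenever $y_k\ne0$. ∎

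**Remark 2 (Relation to the ISS result).** Suppose $p\ge P_1(\alpha_0)$. Then the terminal cost is a control Lyapunov function, as required in [2], for every model that can pass the gate. The $P_j$ are nonincreasing in $j$, which gives $(\alpha_k-K(\alpha_k))^2\le1-q/p$. Since

$$y_{k+1}=(\alpha_k-K(\alpha_k))\,y_k+e_k,$$

the loop is ISS with respect to $e_k$. Theorem 1 therefore does not contradict [2]. It shows that the gate itself can make the prediction error unbounded.

**Remark 3 (Finite memory).** With a limit of $M$ training points, the algorithm is unchanged until the memory is full. Since $\mathcal A$ is finite, the probability of divergence tends to one as $M\to\infty$.

For comparison, a standard least-squares argument shows that any positive tolerance in the gate changes the outcome for large $n$.

**Proposition 1.** Let Assumption 1 hold with $\alpha_0=a$ and $\bar e=0$. Fix $\eta>0$ and relax the gate to

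$$V(x_k\mid m_k')\le V(x_k\mid m_k)+\eta y_k^2.$$

For all large $n$, with probability at least $1-2e^{-cn}$, every point is accepted and the output is bounded.

*Proof.* Choose $\gamma>0$ with $|\rho|<1$ on $[a-\gamma,a+\gamma]$. Without any gate, $\alpha_k-a=M_k/S_k$, where $M_k=\sum_{j<k}y_j\epsilon_j$. By Hoeffding's lemma, $\exp(\lambda M_k-\lambda^2\bar\epsilon^2(S_k-n)/2)$ is a supermartingale. Ville's inequality with $\lambda=\pm2\gamma/\bar\epsilon^2$ gives

$$\mathbb P\big(\sup\nolimits_k|\alpha_k-a|>\gamma\big)\le2e^{-2\gamma^2n/\bar\epsilon^2}.$$

Outside this event, $y_k$ is uniformly bounded and each step changes $P_N(\alpha_k)$ by at most $C/n$. For large $n$ the relaxed gate never intervenes. ∎

### 4.2 Time to Instability

Let $T=\min\{k:\rho_k>1\}$. For $\alpha\in(\alpha_c,\alpha_0]$, let $Y=\sum_{j\ge1}\rho(\alpha)^{j-1}\epsilon_j$ be the stationary output under the fixed model $\alpha$. Put $E=(a-\alpha)Y+\epsilon_0$ and

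$$G(\alpha)=\mathbb E\big[Y^2;\ YE<0,\ |E|>\bar e\big],\qquad H(\alpha)=\mathbb E\big[|YE|;\ YE<0,\ |E|>\bar e\big].$$

Both functions are continuous because the noise has a density. They are positive because $\bar e<\bar\epsilon$ and $Y$ takes arbitrarily small nonzero values.

**Theorem 2 (Time to instability).** Let Assumption 1 hold, and let $n\to\infty$ with all other data fixed. Then $T/n$ converges in probability to

$$\tau=\int_{\alpha_c}^{\alpha_0}\frac1{H(\alpha)}\exp\left(\int_\alpha^{\alpha_0}\frac{G(z)}{H(z)}\,dz\right)d\alpha,\tag{8}$$

and $\tau$ is finite.

For $0<\eta<\alpha_0-\alpha_c$, put $T(\eta)=\min\{k:\alpha_k<\alpha_c+\eta\}$. Let $\tau(\eta)$ be (8) with the outer integral starting at $\alpha_c+\eta$. The next lemma follows the averaging method of Ljung [15] and is proved in Appendix A.

**Lemma 3.** For each such $\eta$, $T(\eta)/n\to\tau(\eta)$ in probability.

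This averaging argument does not extend to $\alpha_c$, where the output has no stationary law. The proof of Theorem 2 treats the remaining stretch directly.

*Proof of Theorem 2.*

*Step 1: $S_T=O(n)$.* Fix $\alpha_*\in(\alpha_c,\min(a,\alpha_0))$. Before $T$, the sequence $\alpha_k$ is nonincreasing. While $\alpha_k\ge\alpha_*$, the output is uniformly bounded. Afterwards (7) applies at accepted times. Thus all accepted times before $T$ have $|y_k|\le L$, for a constant $L\ge2\bar\epsilon$ independent of $n$.

Form windows from time $0$ and put $I=\lceil\kappa n\rceil$. If $t_I+J<T$, then

$$\alpha_0\ge c\sum_{i\le I}\frac{D_i}{n+L^2Ji}.$$

The conditional means on the right add up to at least $\frac{cp_0}{L^2J}\log(1+L^2J\kappa)-o(1)$. The centered sum has variance $O(1/n)$. For a large fixed $\kappa$, the inequality therefore has probability tending to zero.

Hence $S_T\le C_1n$ with probability tending to one, for a constant $C_1$. In Steps 2 and 3 we stop the process when $S_k$ first exceeds $C_1n$.

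*Step 2: visits to $[-L,L]$.* Let $\gamma\ge1/n$ be small, and consider the time interval $[T(2\gamma),T(\gamma))$. Form windows from its start. Each window with $D_i=1$, except possibly the last, lowers $\alpha$ by at least $c/(C_1n)$ within a range of length $\gamma$. There are therefore at most $Cn\gamma$ such windows.

Each $D_i$ has conditional mean at least $p_0$. So the expected number of windows, and hence of visits to $[-L,L]$, is at most $Cn\gamma$.

*Step 3: from visits to time.* On this interval, $1/2\le\rho_k\le1-c\gamma$. Define

$$U(z)=z+\gamma^{-1/2}\big(1-e^{-\sqrt\gamma z}\big),\qquad z\ge0.$$

Then $1\le U'\le2$ and $U''(z)=-\sqrt\gamma e^{-\sqrt\gamma z}$. If $z=|y_k|>L$, then $|y_{k+1}|=\rho_kz+\xi_k$, and Taylor's formula gives

$$\mathbb E\,U(\rho_kz+\xi_k)-U(z)\le-c\gamma z-c\sqrt\gamma\,e^{-\sqrt\gamma z}\le-c\sqrt\gamma.$$

The last inequality uses $s+e^{-s}\ge1$. If $|y_k|\le L$, then $U(|y_k|)$ increases by at most $2\bar\epsilon$.

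The interval starts just after an acceptance, so its initial output is at most $L+\bar\epsilon$ in modulus. By optional stopping and Step 2, its expected length is at most

$$C\gamma^{-1/2}(1+n\gamma)\le Cn\sqrt\gamma.$$

Sum over $\gamma=\eta/2,\eta/4,\dots$, ending at the value $\gamma_*\in[1/n,2/n)$. The total is at most $Cn\sqrt\eta$.

In the remaining interval $[T(\gamma_*),T)$, the argument of Step 2 bounds the expected number of visits by a constant. By Lemma 1(a), every zero of the walk $W$ gives a visit. So the length of this interval is bounded in probability, uniformly in $n$.

*Step 4: conclusion.* Markov's inequality now gives

$$\limsup_{n\to\infty}\ \mathbb P\big(T-T(\eta)>\eta^{1/4}n\big)\le C\eta^{1/4}.$$

For small $\eta$, Lemma 3 then implies $\tau(\eta')-\tau(\eta)\le\eta^{1/4}$ for all $\eta'<\eta$. Thus $\tau<\infty$. Letting $\eta\to0$ proves the claim. ∎

### 4.3 Nonlinear Plants, Constraints and General Kernels

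We return to the original units and to NARX models of any order. In Theorem 1 the failure is decided by finitely many updates, which makes it robust.

**Definition 1 (Closeness).** Fix $\sigma,R>0$. A function $m$ is *$\delta$-close to $\alpha$*, and a covariance $\Gamma$ is *$\delta$-close to $S$*, if, respectively,

$$|m(w)-\alpha y-bu|\le\delta(\sigma+|w|),\qquad|\Gamma(w,\tilde w)-y\tilde y/S|\le\delta(\sigma+|w|)(\sigma+|\tilde w|)$$

for all $|w|,|\tilde w|\le R$.

**Lemma 4.** Let $\mathcal U$ and $\mathcal Y$ contain $[-R,R]$. For each $A>0$ there is $C$, independent of $\sigma$ and $R$, such that the following hold for $\delta\le1/C$.

(a) Let $m$ be continuous and $\delta$-close to $\alpha\in[-A,A]$. If $h=\sigma+|x|\le R/C$, then (2) has a minimizer, and every optimal first input $u$ satisfies

$$|V(x\mid m)-P_N(\alpha)y^2|\le C\delta h^2,\qquad|bu+K(\alpha)y|\le C\sqrt\delta\,h.$$

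(b) Let $m_k,\Gamma_k$ be $\delta$-close to $\alpha$ and $S\in[1/A,A]$. Suppose $|w_k|\le R$ and $|w_k|+|e_k|\le A(\sigma+|y_k|)$. Then $m_k',\Gamma_k'$ are $C\delta$-close to

$$\alpha'=\alpha+\frac{y_ke_k}{\sigma^2S+y_k^2},\qquad S'=S+\frac{y_k^2}{\sigma^2}.$$

The proof is in Appendix B.

**Theorem 3 (Persistence of the instability).** Fix $a,b,\alpha_0,n$ as in Assumption 1. Fix also the cost, horizon, thresholds, noise law and NARX orders. For every $\zeta>0$ there are $\delta>0$ and $C$ with the following property. Suppose that

- $0<\sigma\le\delta R$, and $\mathcal U,\mathcal Y$ contain $[-R,R]$;
- $f$, $m_0$ and $\Gamma_0$ are $\delta$-close to $a$, $\alpha_0$ and $n$, respectively;
- $x_0=0$.

Then, with probability at least $1-\zeta$, the closed loop reaches $|y_k|>R/C$ at some time $k\le C\log(R/\sigma)$.

*Proof.* Otherwise there is a sequence of systems with $\delta=1/j$ for which the conclusion with $C=j$ fails with probability greater than $\zeta$. Drive them all with the same $\epsilon_k$. By dominated convergence, it suffices to show that on almost every noise path the conclusion holds for all large $j$. Below, $o(1)$ refers to $j\to\infty$, and constants may depend on the path.

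Mark by $\circ$ the linear loop of Section 3.3 with $\sigma=1$ and zero initial state. Fix a path on which Theorem 1 holds. Since the noise has a density, we may also assume that for all $k\ge1$

$$y_k^\circ\ne0,\qquad|e_k^\circ|\ne\bar e,\qquad(y_k^\circ)^2/S_k^\circ\ne\bar v,\qquad|\alpha_k^{\circ\prime}|\ne|\alpha_k^\circ|.$$

*The learning phase.* We claim that for each fixed $k$, $x_k/\sigma\to x_k^\circ$ and $m_k,\Gamma_k$ are $o(1)$-close to $\alpha_k^\circ,S_k^\circ$.

Assume this at time $k$. Lemma 4(a) and the closeness of $f$ give convergence of $u_k/\sigma$, $y_{k+1}/\sigma$ and $e_k/\sigma$. Lemma 4(b) gives closeness of the candidate GP. Lemma 4(a) then gives convergence of both optimal costs, divided by $\sigma^2$.

For $k\ge1$ there are no ties, so for large $j$ both rules decide as in the linear loop. At $k=0$, either decision leaves $(\alpha^\circ,S^\circ)$ unchanged. The claim follows by induction.

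*The escape phase.* Let $\alpha,S,\rho$ be the final values in the linear loop, so that $|\rho|>1$ and $|\alpha|<|a|$. Fix $\lambda\in(1,|\rho|)$ and put $C_u=1+|K(\alpha)/b|$. For all large $k$, the linear loop satisfies

$$|y_{k+1}|>\lambda|y_k|,\qquad|u_k|<C_u|y_k|.\tag{9}$$

If (9) holds at the $\max(d_y,d_u)$ times preceding $k$, then $|x_k|\le C_1|y_k|$. Here $C_1$ depends only on $C_u$ and the orders.

Let $\Lambda$ be a large constant. Choose $k_1$ after the last acceptance in the linear loop, such that $|y_{k_1}^\circ|>\Lambda$ and (9) holds at the required preceding times. For large $j$, the $j$-th system satisfies the same inequalities, with $|y_{k_1}|>\Lambda\sigma$.

Suppose that at some $k\ge k_1$ its GP is still $(m_{k_1},\Gamma_{k_1})$ and $|x_k|\le C_1|y_k|$. Suppose also that $\Lambda\sigma\le|y_k|\le R/C_2$, with $C_2$ large enough for Lemma 4 to apply. Uniformly in such $k$, that lemma gives

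$$\frac{bu_k}{y_k}=-K(\alpha)+o(1),\qquad\frac{y_{k+1}}{y_k}=\rho+o(1)+O(\Lambda^{-1}),\qquad\alpha'=a+o(1)+O(\Lambda^{-1}).$$

Consequently,

$$\frac{V(x_k\mid m_k')-V(x_k\mid m_k)}{y_k^2}=P_N(a)-P_N(\alpha)+o(1)+O(\Lambda^{-1}).$$

Take $\Lambda$ large and then $j$ large. The last expression is positive, so the point is not accepted, and (9) holds at time $k$.

The induction continues until $|y_k|>R/C_2$. This happens by time $k_1+1+\log(R/\sigma)/\log\lambda$, which gives the conclusion for large $j$. ∎

Now consider the squared exponential kernel of [2], with signal variance $\sigma_f^2$ and length scales $l_i$, where $l_1$ belongs to the current output. The terminal condition in [2] forces the model to have its equilibrium at the set-point. We enforce this for all $k$ by conditioning the GP on $f(0)=0$.

**Corollary 1.** Let $f$ be $C^1$ with $f(0)=0$ and linearization $ay+bu$, where $|a|>1$ and $|\rho(a)|<1$. Let $m_0=f$ and $x_0=0$. Let $\Gamma_0$ be the conditioned squared exponential kernel.

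Fix $\sigma_f$, $l_1$ and $\zeta>0$, and let the other length scales be sufficiently large or infinite. Then there is $R_0>0$ such that, for all small $\sigma$, the output leaves $[-R_0,R_0]$ within $O(\log(1/\sigma))$ steps with probability at least $1-\zeta$. In particular, the loop is not ISS with respect to the noise, even locally.

*Proof.* Put $n=l_1^2/\sigma_f^2$. For $|w|,|\tilde w|\le R$,

$$\Gamma_0(w,\tilde w)=\sigma_f^2\,e^{-\frac12\sum_i(w_i^2+\tilde w_i^2)/l_i^2}\Big(e^{\sum_iw_i\tilde w_i/l_i^2}-1\Big)=\frac{y\tilde y}n+O\Big(R^2+\max_{i\ge2}l_i^{-2}\Big)|w||\tilde w|.$$

Take $\delta$ from Theorem 3. A small fixed $R$ makes $f$ and $\Gamma_0$ $\delta$-close to $a$ and $n$ for every $\sigma$. Set $R_0=R/C$. ∎

### 4.4 Horizon One: General Plants and Unknown Input Gain

For $N=1$ we can drop closeness to the linear case. We use the following identity of Zhdanov and Kalnishkan [16]. It holds for every data sequence, with $\mathcal H$ the reproducing kernel Hilbert space of $\Gamma_0$:

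$$\sum_{k\in\mathcal A_t}\frac{e_k^2}{1+v_k/\sigma^2}=\min_{g\in\mathcal H}\Big[\sum_{k\in\mathcal A_t}\big(y_{k+1}-m_0(w_k)-g(w_k)\big)^2+\sigma^2\|g\|_{\mathcal H}^2\Big].\tag{10}$$

**Assumption 2.** We have $N=1$, $\bar e=0$ and $\mathcal Y=\mathbb R$, and $\mathcal U$ is compact. The mean $m_0$ is $C^1$. The covariance $\Gamma_0$ is $C^\infty$ and universal, meaning that $\mathcal H$ is dense in the continuous functions on every compact set.

This covers squared exponential kernels with arbitrary finite length scales [17], after training on any finite noisy data set. The plant may have any order and may be stable.

Call a run *regular* if $x_k$ is bounded, the functions $m_k(x_k,\cdot)$ are bounded in $C^1(\mathcal U)$, and there is $c>0$ such that for all large $k$ and all $u\in\mathcal U$

$$ru^2+p\,m_k(x_k,u)^2\ge ru_k^2+p\,m_k(w_k)^2+c(u-u_k)^2.\tag{11}$$

Say that the predictions *settle* on a continuous function $\mu$, which may depend on the run, if

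$$\sum_{k<t}\big(m_k(w_k)-\mu(w_k)\big)^2=o(t).$$

**Theorem 4 (Possible limits).** Let Assumption 2 hold. Almost surely, if the run is regular and the predictions settle, then

$$\frac1t\sum_{k<t}\Big(|m_k(w_k)|-\big(|f(w_k)|-\sigma\bar\epsilon\big)_+\Big)_+\to0.\tag{12}$$

On a regular run they can therefore settle on the true $f$ only if the time averages of $|f(w_k)|$ and $|u_k|$ both tend to zero.

The quantity $(|f(w_k)|-\sigma\bar\epsilon)_+$ is the infimum of $|y_{k+1}|$ over the support of the noise. So a GP that settles predicts the best case or better. It can be consistent only where the plant returns to the set-point in one step without control.

*Proof.* Fix a regular run on which the predictions settle. Let $\mathcal W$ be a compact box containing all $\{x_k\}\times\mathcal U$. The errors $e_k$ are bounded. Put $\Delta_k=m_k'-m_k$ and $z_k=e_km_k(w_k)$.

*Step 1: accepted errors have one sign, up to $o(t)$.* Let $g_k=\Gamma_k(\cdot,w_k)/\sqrt{\sigma^2+v_k}$. The kernel $\Gamma_t=\Gamma_0-\sum_{k\in\mathcal A_t}g_k\otimes g_k$ is positive semidefinite. Hence, for every multi-index $\nu$,

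$$\sum_{k\in\mathcal A}\big(\partial^\nu g_k(w)\big)^2\le\partial_w^\nu\partial_{\tilde w}^\nu\Gamma_0(w,\tilde w)\big|_{\tilde w=w}.$$

Integrating over $\mathcal W$ and applying the Sobolev embedding gives $\sum_{\mathcal A}\|g_k\|_{C^1(\mathcal W)}^2<\infty$. Thus $\sum_{\mathcal A}\|\Delta_k\|_{C^1}^2<\infty$, and $v_k\to0$ along $\mathcal A$.

By (11) and $(m_k')^2\ge m_k^2+2m_k\Delta_k$, the update changes the optimal cost by at least

$$2p\,m_k(w_k)\Delta_k(w_k)+\min_{s\ge0}\big(cs^2-C\|\Delta_k\|_{C^1}s\big).$$

Acceptance therefore implies $z_kv_k/(\sigma^2+v_k)\le C\|\Delta_k\|_{C^1}^2$.

Put $\phi_j=\Gamma_0(\cdot,w_j)$. The norms $\|\phi_j\|_{\mathcal H}$ are bounded above and, by universality, away from zero. Hence

$$v_k=\Big\langle\phi_k,\Big(I+\sigma^{-2}\sum_{j\in\mathcal A_k}\phi_j\otimes\phi_j\Big)^{-1}\phi_k\Big\rangle\ge\frac c{k+1}.$$

It follows that $\sum_{\mathcal A}(z_k)_+/(k+1)<\infty$. Kronecker's lemma gives $\sum_{\mathcal A_t}(z_k)_+=o(t)$.

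*Step 2: accepted errors balance.* By (10), universality and $v_k\to0$ along $\mathcal A$, every continuous $\psi$ satisfies

$$\sum_{\mathcal A_t}e_k^2\le\sum_{\mathcal A_t}\big(y_{k+1}-\psi(w_k)\big)^2+o(t).\tag{13}$$

Taking $\psi=(1-\eta)\mu$ gives $0\le2\eta\sum_{\mathcal A_t}z_k+C\eta^2t+o(t)$. Since $\eta>0$ is arbitrary, $\liminf t^{-1}\sum_{\mathcal A_t}z_k\ge0$. With Step 1, this yields

$$\sum_{\mathcal A_t}|z_k|=o(t).\tag{14}$$

*Step 3: conclusion.* Fix a rational $\eta>0$. Consider the times at which the summand in (12) exceeds $\eta$. This is decided before $\epsilon_k$ is drawn. With conditional probability at least some $p_\eta>0$,

$$|y_{k+1}|<\big(|f(w_k)|-\sigma\bar\epsilon\big)_++\eta/2<|m_k(w_k)|-\eta/2.$$

The value $m_k'(w_k)$ lies between $m_k(w_k)$ and $y_{k+1}$. So in this event the input $u_k$ costs no more under the new model. The point is accepted, and $|z_k|>\eta^2/2$.

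By the strong law for bounded martingale differences and (14), these times have density zero. This proves (12).

If $\mu=f$, then (12) says that $\min(|f(w_k)|,\sigma\bar\epsilon)$ has time average tending to zero. The same then holds for $|f(w_k)|$ and $|m_k(w_k)|$. First-order optimality in the feasible direction $-u_k$ gives $r|u_k|\le p|m_k(w_k)\,\partial_um_k(w_k)|$, which completes the proof. ∎

The same method removes the assumption of a known input gain, without any regularity or settling hypothesis.

**Theorem 5 (Unknown input gain).** Let $N=1$, $\bar e=0$ and $x=y$, with no constraints. Let $f(w)=ay+bu$ with $|a|>1$. Let $m_0$ be any linear function, and let $\Gamma_0(w,\tilde w)=w^\top\Sigma_0\tilde w$ with $\Sigma_0$ positive definite. Then $\sup_k|y_k|=\infty$ almost surely.

*Proof.* Rescale $y$ and $u$ so that $\sigma=1$ and $r=p$. Write $m_k=\alpha_ky+\beta_ku$ and $\Gamma_k=w^\top\Sigma_k\tilde w$. Put

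$$B_k=\sqrt{1+\beta_k^2},\qquad\chi_k=|\alpha_k|/B_k,\qquad\kappa_k=\alpha_k\beta_k/B_k^2.$$

Then $V=(q+p\chi_k^2)y^2$, $u_k=-\kappa_ky_k$ and $|m_k(w_k)|=\chi_k|y_k|/B_k$. The gate makes $\chi_k$ nonincreasing, and $|\kappa_k|\le\chi_k$.

If $\chi_k\to0$, the pole $\rho_k=a-b\kappa_k$ tends to $a$, and Lemma 1(b) gives divergence. It remains to fix an integer $L$ and exclude the event $\mathcal E$ that $|y_k|\le L$ and $\chi_k\ge1/L$ for all $k$.

On $\mathcal E$, both $w_k$ and $e_k$ are bounded. By (3), the proposed increments satisfy

$$(\Delta\alpha)^2+(\Delta\beta)^2\le e_k^2\operatorname{tr}(\Sigma_k-\Sigma_k').$$

The traces are summable over $\mathcal A$. Hence $v_k\to0$ along $\mathcal A$, the sign of $\alpha_k$ is eventually a constant $s$, and the increments of $B_k$ and $\rho_k$ tend to zero.

Put $z_k=\operatorname{sgn}(\alpha_k)y_ke_k$. If a proposed step keeps the sign of $\alpha$, Taylor's formula for $\sqrt{1+\beta^2}$ gives

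$$B_k'(\chi_k'-\chi_k)=\omega_kz_k-Q_k,\qquad0\le Q_k\le\chi_0(\Delta\beta)^2.\tag{15}$$

Here $\omega_k=(1,-\kappa_k)\Sigma_k(1,-\kappa_k)^\top/(1+v_k)$, which is at least $c/(k+1)$ on $\mathcal E$. At late accepted times, $\omega_k(z_k)_+\le Q_k$ and $\omega_k(z_k)_-/B_{k+1}\le\chi_k-\chi_{k+1}$. Kronecker's lemma gives

$$\sum_{\mathcal A_t}(z_k)_+=o(t),\qquad\sum_{\mathcal A_t}\frac{(z_k)_-}{B_{k+1}}=o(t).\tag{16}$$

Next we show that steps with $z_k\le-c$ are accepted regularly. Suppose $\chi_k\ge1/L$ and $|y_k|\in[\gamma,2\gamma]$, with $\gamma$ small. The proposed step is then $O(\gamma)$ and keeps the sign of $\alpha$. With probability bounded below, $z_k\le-c$, and by (15) the point is accepted.

Put $d=\bar\epsilon/(16L)$ and divide time into blocks of a large fixed length. With conditional probability bounded below, each block contains such an acceptance, a violation of the bounds defining $\mathcal E$, or a change of the pole by more than $d$. If $|\rho|\le1+d$ at the start of the block, this follows from Lemma 1(c). Otherwise a run with $\xi_j>\bar\epsilon/2$ pushes $|y|$ beyond $L$, unless the pole changes by more than $d$.

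On $\mathcal E$, only the first alternative occurs in late blocks. Apply the martingale strong law to the blocks, once with weight $1$ and once with the value of $1/B$ at the start of each block. This gives

$$\sum_{\mathcal A_t}(z_k)_-\ge ct-o(t),\qquad\sum_{\mathcal A_t}\frac{(z_k)_-}{B_{k+1}}\ge c\sum_{k<t}\frac1{B_k}-o(t).$$

With (16), we get $\sum_{\mathcal A_t}z_k\le-ct+o(t)$ and $\sum_{k<t}m_k(w_k)^2=o(t)$.

By (10), inequality (13) holds for every linear $\psi$. Taking $\psi(w)=-\eta sy$ gives

$$0\le2\eta\sum_{\mathcal A_t}z_k+\eta^2L^2t+o(t).$$

For small $\eta$ this is a contradiction. ∎

## 5 Example

Take $y_{k+1}=2y_k+u_k+\sigma\epsilon_k$ with $N=1$, $q=r=1$, $p=5$, and the linear kernel of Assumption 1. Since $P_1(2)=13/3\le p$, the terminal condition of Remark 2 holds. The exact model gives the pole $1/3$, so without learning $\limsup|y_k|\le\frac32\sigma\bar\epsilon$.

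Now switch on gated learning, starting from the exact model. Here $\rho(\alpha)=2-\frac56\alpha$. By Theorem 1, the learned coefficient almost surely ends below $6/5$ and the output diverges. The late candidates tend to the true value $2$, and the gate rejects every one of them.

To indicate the size of (8), we evaluate it for $\bar e=0$ and standard Gaussian noise, ignoring the truncation. Put $s=(1-\rho(\alpha)^2)^{-1/2}$ and $\cot\varphi=(a-\alpha)s$ with $\varphi\in(0,\pi)$. The acceptance region is a double wedge, and polar coordinates give

$$G=\frac{s^2}\pi(\varphi-\sin\varphi\cos\varphi),\qquad H=\frac s\pi(1-\varphi\cot\varphi).$$

For $\alpha_0=a$ and cheap control ($r\to0$), we have $\rho(\alpha)=a-\alpha$. The integral then no longer depends on the plant or the horizon, and quadrature gives $\tau\approx43$. This evaluation is only illustrative, since Theorem 2 assumes bounded noise and $r>0$.

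## 6 Conclusion

A gate that keeps only cost-reducing data selects favorable noise. For the unstable first-order plants considered here, this destabilizes the loop almost surely, even from the exact model. With known input gain, more offline training only postpones the failure, by a time proportional to the initial precision. Nearby nonlinear and constrained problems fail in the same way with high probability.

ISS with respect to the prediction error does not exclude this outcome, because the gate influences that error. In the setting of Proposition 1, a fixed tolerance in the gate avoids it with high probability.

We have not proved instability for higher-order plants far from the first-order case, for a substantially uncertain input gain with $N\ge2$, or for small memory. These cases remain open.

## Appendix A: Proof of Lemma 3

Up to time $T(\eta/2)$, we have $|\rho_k|\le\bar\rho<1$, and $y_k,e_k$ are bounded uniformly in $n$. For large $n$, the variance test in Rule 1 is inactive and no step changes the sign of $\alpha$. So, apart from ties, a point is accepted exactly when $y_ke_k<0$ and $|e_k|>\bar e$.

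Put $s_k=S_k/n$. By (5), the conditional mean increments of $s_k$ and $\alpha_k$ are

$$\frac{g(y_k,\alpha_k)}n\qquad\text{and}\qquad-\frac{h(y_k,\alpha_k)}{ns_k}+O(n^{-2}).$$

Here $g$ and $h$ are the expectations defining $G$ and $H$, conditioned on $Y=y$. They are continuous. By Doob's inequality, the martingale parts contribute $O(n^{-1/2})$ in probability, uniformly over $O(n)$ steps.

Fix $\ell\in\mathbb N$. In the mean increments, replace $(\alpha_k,s_k)$ by $(\alpha_{k-\ell},s_{k-\ell})$, and replace $y_k$ by

$$\sum_{j<\ell}\rho(\alpha_{k-\ell})^j\epsilon_{k-1-j}.$$

This changes the arguments by $O(\bar\rho^\ell+\ell/n)$. Conditioned at time $k-\ell$, the resulting values of $g$ and $h$ have means $G(\alpha_{k-\ell})$ and $H(\alpha_{k-\ell})$, up to a uniform error that vanishes as $\ell\to\infty$. The centered terms split into $\ell$ sequences of bounded martingale differences, so they are again negligible.

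Let $n\to\infty$ and then $\ell\to\infty$. On the time scale $k/n$, the interpolated paths are uniformly Lipschitz. Until it is stopped, every limit in law solves

$$\dot s=G(\alpha),\qquad\dot\alpha=-H(\alpha)/s,\qquad s(0)=1,\quad\alpha(0)=\alpha_0.$$

Since $H>0$, we may use $\alpha$ as the independent variable. Then $d\log s/d\alpha=-G/H$ and $dt/d\alpha=-s/H$. The solution is therefore unique, and it crosses $\alpha_c+\eta$ with nonzero speed at time $\tau(\eta)$. The hitting times converge. ∎

## Appendix B: Proof of Lemma 4

(a) Let $J_m$ and $J_\alpha$ be the costs in (2) under $m$ and under $\alpha y+bu$. Consider an input sequence with $|\mathbf u|=O(h)$. By induction along the horizon, its predicted regressors are $O(h)$, and the two predicted output sequences differ by $O(\delta h)$. For $h\le R/C$, the sequence is feasible and $|J_m-J_\alpha|\le C\delta h^2$.

This applies to the minimizer $\mathbf u_\alpha$ of $J_\alpha$. Hence (2) is feasible, and its minimum is attained by continuity and coercivity. Every minimizer $\mathbf u$ satisfies $r|\mathbf u|^2\le J_m(\mathbf u_\alpha)=O(h^2)$, so the same estimate applies to it. Both claims follow from

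$$J_\alpha(\mathbf u)\ge P_N(\alpha)y^2+r|\mathbf u-\mathbf u_\alpha|^2.$$

(b) Put $h=\sigma+|y_k|$. Since $\sigma^2+y_k^2/S$ is comparable to $h^2$,

$$\sigma^2+v_k=\big(\sigma^2+y_k^2/S\big)\big(1+O(\delta)\big),\qquad\Gamma_k(w,w_k)=yy_k/S+O\big(\delta h(\sigma+|w|)\big).$$

Insert these into (3) and use $|e_k|\le Ah$. The leading terms are $\alpha'y+bu$ and $y\tilde y/S'$. The remainders satisfy Definition 1 with $C\delta$ in place of $\delta$. ∎
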